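\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\mo}{\mathfrak}
\newcommand{\lan}{\mathcal{L}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\spec}{\mathcal{G}}
\newcommand{\subs}{\rightsquigarrow}
\newcommand{\no}{{\sim}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sm}{{\smallsmile}}
\newcommand{\fr}{{\smallfrown}}
\newcommand{\md}{\heartsuit}
\newcommand{\cand}{\mathbin{\&}}
\newcommand{\cor}{\mathbin{\|}}
\newcommand{\Band}{\Box^{\wedge}}
\newcommand{\Dor}{\Diamond^{\vee}}
\newcommand{\Dand}{\Diamond^{\wedge}}
\newcommand{\Sor}{\sm^{\vee}}
\newcommand{\is}{\mathsf{is}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\Node}{\mathsf{Node}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\High}{\mathsf{High}}
\newcommand{\End}{\mathsf{End}}
\newcommand{\Test}{\mathsf{Test}}
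\newcommand{\Mid}{\mathsf{Mid}}
\newcommand{\Way}{\mathsf{Way}}
\newcommand{\gd}[2]{[#1\mid #2]\,}
\renewcommand{\phi}{\varphi}

\swapnumbers
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\title{Characterization results for combined modalities,\\
and a logic for which they fail on finite models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give simulations for positive logic extended with any set of combined
modalities, that is, unary connectives of modal depth at most one over a single
accessibility relation. We prove an intrinsic (Hennessy--Milner-type)
characterization over modally saturated models and a relative
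(Van Benthem-type) characterization over all models. We then exhibit a fixed
logic with four combined modalities for which the relative characterization
fails over finite models. No other notion of simulation repairs this, and no
recursively enumerable fragment of first-order logic captures preservation by
its simulations in the finite. Moreover, it is undecidable whether a basic
modal formula is definable in this logic. In the presence of classical negation
the characterization always holds over finite models, and definability is
decidable.
\end{abstract}

\section{Introduction}

The expressive power of a modal language is usually described by two theorems.
One, in the style of Hennessy and Milner~\cite{HM85}, identifies logical
indistinguishability with a structural relation on suitable models. The other,
in the style of Van Benthem~\cite{Ben76}, identifies the language with the
first-order formulas that respect this relation. De Groot, Marcos and
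Stefanes~\cite{GMS25} call these the \emph{intrinsic} and the \emph{relative}
characterization. Building on Kurtonina and De Rijke~\cite{KR97}, they prove
both for positive logic extended with subclassical negations and restoration
modalities.

We show that both results extend to the whole family of modalities proposed at
the end of~\cite{GMS25}. Our main result is that this family also contains a
logic whose relative characterization depends essentially on infinite models,
and in which definability is undecidable.

\paragraph{Combined modalities.}
A restoration modality such as $\phi\wedge\Diamond\no\phi$ packs several simple
tests into one connective. Its simulation condition involves a \emph{gluing
condition}, which compares a world with one of its own successors. Section~9
of~\cite{GMS25} asks for the general pattern behind these conditions, in
particular for several modalities at once and without classical negation. For a
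single unary modality of any depth over a classical base, Ding and
Yang~\cite{DY26} give uniform bisimulations and an intrinsic characterization
over image-finite models.

\paragraph{Finite models.}
First-order preservation theorems often fail in the finite; Lyndon's positivity
theorem is an example~\cite{AG87}. Their modal counterparts tend to survive.
Rosen~\cite{Ros97} proved this for Van Benthem's theorem. Van Benthem, Ten Cate
and Yang~\cite{BCY26} show it for monotonicity, preservation under submodels,
complete additivity and safety for bisimulation, and they raise the question of
a general criterion for such transfer. One might expect every language built
from modalities of depth one to pass. This turns out to be false.

\paragraph{Definability.}
Simulations are mostly used to show that a formula is not definable from given
connectives. The corresponding decision problem is the expressibility problem
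of Kuznetsov and Ra\c{t}\u{a}, which is undecidable over
$\mathsf{S4}$~\cite{Rat83}. The survey~\cite{BCGM26} contrasts that general
setting with the tractable \emph{simple} fragments, generated by Boolean
functions together with $\Box$ or $\Diamond$. We find undecidability just
outside the simple fragments, over the minimal logic $\mathsf{K}$ and for a
fixed set of connectives. The closest analogue we know is Kuperberg's theorem
that definability of regular languages in positive first-order logic is
undecidable~\cite{Kup23}.

\paragraph{Contributions.}
We first give one scheme that produces the simulation condition, gluing
included, of every combined modality, and we derive both characterizations
(Theorems~\ref{thm:hm} and~\ref{thm:vb}). We then study the language $\lan_*$
obtained by adding to $\top,\bot,\wedge,\vee$ the four modalities
\begin{equation}\label{eq:four}
  \Band\phi=\phi\wedge\Box\phi,\qquad
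  \Dor\phi=\phi\vee\Diamond\phi,\qquad
  \Dand\phi=\phi\wedge\Diamond\phi,\qquad
  \Sor\phi=\phi\vee\Diamond\no\phi .
\end{equation}
With an infinite supply of propositional letters, we prove the following.
\begin{enumerate}
\item Some basic modal formula is preserved by all $\lan_*$-simulations between
  finite models, but is not equivalent over finite models to any
  $\lan_*$-formula. No other relation between finite models characterizes
  $\lan_*$ either (Theorem~\ref{thm:fail}).
\item It is undecidable whether a basic modal formula is definable in $\lan_*$,
  already for inputs of modal depth at most six (Theorem~\ref{thm:undec}).
\item No recursively enumerable set of first-order formulas captures
  preservation by these simulations over finite models
  (Theorem~\ref{thm:syntax}).
\end{enumerate}
None of this can happen if classical negation is present, or if the modalities
inspect only the successors of a world. It also ceases if $\Sor$ is removed
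from $\lan_*$ (Theorem~\ref{thm:tame}).

\paragraph{Structure of the paper.}
Section~\ref{sec:sem} fixes the semantics. Sections~\ref{sec:sim}
and~\ref{sec:char} treat simulations and the characterization results.
Section~\ref{sec:graphs} introduces a problem about coloured graphs, which
Section~\ref{sec:enc} encodes by simulations. Section~\ref{sec:main} derives
the main theorems, Section~\ref{sec:tame} gives the contrasting positive
results, and Section~\ref{sec:conc} concludes.

\section{Kripke semantics for combined modalities}\label{sec:sem}

Fix propositional letters $p_k$, where $k\in K=\mathbb{N}$. A \emph{Kripke
model} is a structure $\mo{M}=\langle W,R,\{P_k\}_{k\in K}\rangle$ with
$R\subseteq W\times W$ and $P_k\subseteq W$. We write $R[w]$ for the set of
successors of $w$. The basic modal language $\ML$, with classical negation
$\no$ and modalities $\Box,\Diamond$, is interpreted as usual, and we identify
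its formulas with their standard first-order translations. The negative
modalities are $\sm\phi=\Diamond\no\phi$ and $\fr\phi=\Box\no\phi$, and we put
$\id\,\phi=\phi$.

\begin{definition}
A \emph{combined modality} is an expression built from the \emph{components}
$\id,\no,\Box,\Diamond,\sm,\fr$ by any number of uses of $\cand$ and $\cor$,
where
\[
  (\md_1\cand\md_2)\phi=\md_1\phi\wedge\md_2\phi,\qquad
  (\md_1\cor\md_2)\phi=\md_1\phi\vee\md_2\phi .
\]
A \emph{similarity type} is a finite set $\Lambda$ of combined modalities. The
language $\lan_\Lambda\subseteq\ML$ is generated from the letters by
$\top,\bot,\wedge,\vee$ and the members of $\Lambda$. A formula is
\emph{definable} in $\lan_\Lambda$ if it is equivalent to an
$\lan_\Lambda$-formula over all models.
\end{definition}

Up to equivalence, the combined modalities are the finitely many one-letter
formulas of depth at most one, so finiteness of $\Lambda$ is no restriction.
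The \emph{contradictory} $\md^\times$ of $\md$ is obtained by exchanging $\id$
with $\no$, $\Box$ with $\sm$, $\Diamond$ with $\fr$, and $\cand$ with $\cor$.
Thus $\md^\times\phi$ is equivalent to $\no\md\phi$. The modalities
in~\eqref{eq:four} form the similarity type
\[
  \Lambda_*=\{\,\id\cand\Box,\ \ \id\cor\Diamond,\ \ \id\cand\Diamond,\ \
  \id\cor\sm\,\},
\]
and $\lan_*=\lan_{\Lambda_*}$. Each of them has just two components, as in the
original definition in~\cite{GMS25}.

We write $w\subs_\Lambda v$, and say that $v$ \emph{subsumes} $w$, if every
$\lan_\Lambda$-formula true at $w$ is true at $v$. A set of worlds is
\emph{compact} if each of its covers by truth sets of $\ML$-formulas has a
finite subcover. A model is \emph{modally saturated} if every $R[w]$ is
compact. This holds for \emph{image-finite} models, where every $R[w]$ is
finite, and it is preserved by disjoint unions. Every model has a modally
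saturated elementary extension. For these facts, the finite model property of
$\ML$, and bisimulations, see~\cite[Chapter~2]{BRV01}.

\section{Simulations}\label{sec:sim}

To make $\md\phi$ true at a world, one asserts $\phi$ at some worlds and denies
it at others. The following pairs record these choices. They are the depth-one
instances of the generated neighbourhoods of~\cite[Definition~3.1]{DY26}.

\begin{definition}
The \emph{certificates} at $w$ for the components are
\[
\begin{array}{lll}
  \id:\ (\{w\},\emptyset),\quad & \Box:\ (R[w],\emptyset),\quad &
  \Diamond:\ (\{x\},\emptyset)\text{ for each }x\in R[w],\\[2pt]
  \no:\ (\emptyset,\{w\}), & \fr:\ (\emptyset,R[w]), &
  \sm:\ (\emptyset,\{x\})\text{ for each }x\in R[w].
\end{array}
\]
A certificate for $\md_1\cor\md_2$ is a certificate for $\md_1$ or for $\md_2$.
A certificate for $\md_1\cand\md_2$ is a pair $(X_1\cup X_2,Y_1\cup Y_2)$,
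where $(X_i,Y_i)$ is a certificate for $\md_i$.
\end{definition}

An immediate induction on $\md$ gives:
\begin{equation}\label{eq:cert}
\begin{gathered}
  w\Vdash\md\phi\quad\text{iff}\quad
  \text{there is a certificate $(X,Y)$ for $\md$ at $w$}\\
  \text{such that $\phi$ is true throughout $X$ and false throughout $Y$.}
\end{gathered}
\end{equation}

\begin{definition}\label{def:sim}
A \emph{$\Lambda$-simulation} on $\mo{M}$ is a reflexive relation $S$ on $W$
such that every $(w,v)\in S$ satisfies the following, for all $k\in K$ and
$\md\in\Lambda$.
\begin{description}
\item[\textnormal{(Sim$_k$)}] If $w\in P_k$ then $v\in P_k$.
\item[\textnormal{(Sim$\md$)}] If $(X,Y)$ is a certificate for $\md$ at $w$ and
  $(X',Y')$ is a certificate for $\md^\times$ at $v$, then $S$ meets
  $(X\cup X')\times(Y\cup Y')$.
\end{description}
A $\Lambda$-simulation \emph{between} two models is one on their disjoint
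union.
\end{definition}

The pairs in $X\times Y$ and $X'\times Y'$ stay on one side of the comparison.
These are the gluing conditions. Note that pairs $(w,w)$ never need checking.
Indeed, if $X\cup X'$ and $Y\cup Y'$ were disjoint, then interpreting a letter
$p$ as $X\cup X'$ would make both $\md p$ and $\md^\times p$ true at $w$.

\begin{example}
The consistency modality of~\cite{GMS25} is $\no\cor\Box$. Its certificates at
$w$ are $(\emptyset,\{w\})$ and $(R[w],\emptyset)$. Those of its contradictory
at $v$ are $(\{v\},\{t\})$ with $t\in R[v]$. So for every $t\in R[v]$ we need
either $vSt$, or both $vSw$ and $xSt$ for some $x\in R[w]$. This is the
condition given in~\cite{GMS25}. The other five conditions there arise in the
same way.
\end{example}

\begin{example}\label{ex:four}
For a pair $wSv$, the conditions for $\Band,\Dor,\Dand,\Sor$ read as follows.
\begin{enumerate}
\item[(S1)] For every $t\in R[v]$ there is $x\in R[w]\cup\{w\}$ with $xSt$.
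\item[(S2)] For every $x\in R[w]$ there is $t\in R[v]\cup\{v\}$ with $xSt$.
\item[(S3)] Either $wSt$ for some $t\in R[v]$, or for every $x\in R[w]$ there
  is $t\in R[v]$ with $xSt$.
\item[(S4)] Either $tSv$ for some $t\in R[v]$, or for every $x\in R[w]$ there
  is $t\in R[v]$ with $tSx$.
\end{enumerate}
All four hold if $R[w]=R[v]$. The last two hold if $v\in R[v]$.
\end{example}

\begin{theorem}[Adequacy]\label{thm:adeq}
If $S$ is a $\Lambda$-simulation and $wSv$, then $w\subs_\Lambda v$.
\end{theorem}
\begin{proof}
We show by induction that $S$ preserves each $\lan_\Lambda$-formula. Only the
modal step needs comment. Suppose $wSv$, $w\Vdash\md\phi$ and
$v\Vdash\md^\times\phi$. By~\eqref{eq:cert} and (Sim$\md$), the relation $S$
leads from a world where $\phi$ is true to one where it is false. This
contradicts the induction hypothesis.
\end{proof}

\section{Intrinsic and relative characterization results}\label{sec:char}

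Throughout this section $\Lambda$ is an arbitrary similarity type.

\begin{theorem}[Intrinsic characterization]\label{thm:hm}
On a modally saturated model, $\subs_\Lambda$ is the largest
$\Lambda$-simulation.
\end{theorem}
\begin{proof}
By adequacy, we only need to check (Sim$\md$). Let $w\subs_\Lambda v$ and take
certificates as in that condition. The sets $X\cup X'$ and $Y\cup Y'$ are
finite unions of singletons and successor sets, so they are compact. Suppose
that for all $x\in X\cup X'$ and $y\in Y\cup Y'$ some
$\chi_{x,y}\in\lan_\Lambda$ is true at $x$ and false at $y$. For each $x$, a
finite conjunction $\chi_x$ of formulas $\chi_{x,y}$ is false throughout
$Y\cup Y'$. A finite disjunction $\chi$ of formulas $\chi_x$ is true throughout
$X\cup X'$. By~\eqref{eq:cert}, $\md\chi$ is true at $w$ and false at $v$, a
contradiction.
\end{proof}

A first-order formula $\alpha(x)$ is \emph{preserved by $\Lambda$-simulations}
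if $\mo{M}\Vdash\alpha[w]$ implies $\mo{N}\Vdash\alpha[v]$ whenever a
$\Lambda$-simulation between $\mo{M}$ and $\mo{N}$ links $w$ to $v$. For
$\ML$-formulas one may equally use simulations on a single model, also when
all models are finite. This is because a simulation $S$ on $\mo{M}$ induces the
simulation $\{((i,x),(i',y))\mid xSy\}$ on $\mo{M}\uplus\mo{M}$.

\begin{theorem}[Relative characterization]\label{thm:vb}
A first-order formula $\alpha(x)$ is definable in $\lan_\Lambda$ if and only if
it is preserved by $\Lambda$-simulations between arbitrary models.
\end{theorem}
\begin{proof}
One direction is adequacy. For the other we follow~\cite{KR97,GMS25}. By
compactness it suffices to show that $\alpha$ holds at any world $v$ of a model
$\mo{N}$ that satisfies all $\lan_\Lambda$-consequences of $\alpha$. No finite
disjunction of $\lan_\Lambda$-formulas false at $v$ is such a consequence.
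Hence, by compactness again, there are $\mo{M}$ and $w$ with
$\mo{M}\Vdash\alpha[w]$ and $w\subs_\Lambda v$. Replace both models by modally
saturated elementary extensions. Theorem~\ref{thm:hm} gives a simulation
linking $w$ to $v$, so $\alpha$ holds at $v$.
\end{proof}

\begin{corollary}\label{cor:witness}
A formula $\phi\in\ML$ is not definable in $\lan_\Lambda$ if and only if some
modally saturated model has worlds $w\subs_\Lambda v$ with $w\Vdash\phi$ and
$v\nVdash\phi$.
\end{corollary}
\begin{proof}
Such worlds clearly exclude definability. Conversely, apply
Theorems~\ref{thm:vb} and~\ref{thm:adeq}, and pass to a modally saturated
elementary extension of the disjoint union.
\end{proof}

\section{Coloured graphs and context-free languages}\label{sec:graphs}

We now isolate the combinatorial problem that $\Lambda_*$-simulations will be
made to solve.

\begin{definition}
A \emph{specification} $\spec=(C,\iota,F,D,T)$ consists of a finite set $C$ of
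\emph{colours}, an initial colour $\iota\in C$, a set $F\subseteq C\times C$ of
\emph{forbidden pairs} that contains every pair $(c,c)$, a set $D$ of
\emph{demands} $(c,E)$ with $c\in C$ and $E\subseteq C\setminus\{c\}$, and a
set $T$ of \emph{rules}, which are triples of pairwise distinct colours.

A \emph{solution} is a directed graph $(N,\to)$, with each node given one
colour, such that:
\begin{itemize}
\item some node has colour $\iota$;
\item no edge leads from colour $c$ to colour $d$ if $(c,d)\in F$;
\item if $(c,E)\in D$, then every node of colour $c$ has a successor with a
  colour in $E$;
\item if $x\to y\to z$ and the colours of $x,y,z$ form a rule, then $x\to z$.
\end{itemize}
\end{definition}

Rules can assemble the derivations of a grammar. This idea is familiar from
undecidability proofs for grammar logics~\cite{BGM98}; here it has to be
carried out with a single edge relation, and with control over finiteness.
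A language \emph{separates} $L_1$ from $L_2$ if it contains $L_1$ and is
disjoint from $L_2$.

\begin{lemma}\label{lem:grammar}
From context-free grammars for $L_1,L_2\subseteq\Sigma^+$ one can compute a
specification that has a solution iff $L_1\cap L_2=\emptyset$, and has a finite
solution iff some regular language separates $L_1$ from $L_2$.
\end{lemma}
\begin{proof}
We may assume that $L_i$ is generated by the nonterminal $A_i$ of a single
grammar with productions $A\Rightarrow x$ (where $x\in\Sigma$) and
$A\Rightarrow BB'$. We may also assume that the nonterminals are linearly
ordered so that $A<B$ in each production $A\Rightarrow BB'$. To see this, start
from Greibach normal form~\cite{HU79}. Replace each
$A\Rightarrow xB_1\cdots B_m$ with $m\geq1$ by $A\Rightarrow A_xG_1$,
$A_x\Rightarrow x$ and $G_i\Rightarrow B_iG_{i+1}$ for $i<m$, where $G_m=B_m$.
Put the new symbols $G_i$ first in the order, and the new symbols $A_x$ last.

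There are two kinds of colours. The \emph{position colours} are $\iota$ and the
elements of $\Sigma\times\{1,2\}$. The \emph{markers} are the binary
productions, then the nonterminals, then a symbol $\$$, linearly ordered in
this way. We extend $<$ by putting each position colour below each marker.

Forbid all pairs $(c,c)$ and all pairs of position colours. Each position
colour demands the least marker, and each marker other than $\$$ demands the
next one. For each $x\in\Sigma$, the marker $\$$ has the demand
$\{(x,1),(x,2)\}$. The rules are as follows, where $x\in\Sigma$, $i\in\{1,2\}$
and $o\in\Sigma\times\{1,2\}$:
\begin{enumerate}
\item[(T1)] $(a,b,c)$ whenever $a<b<c$;
\item[(T2)] $(A,\$,(x,i))$ for each production $A\Rightarrow x$;
\item[(T3)] $(B,o,\pi)$, $(A,B,\pi)$, $(\pi,B',o)$ and $(A,\pi,o)$ for each
  production $\pi=(A\Rightarrow BB')$;
\item[(T4)] $(\iota,A_i,(x,3-i))$.
\end{enumerate}

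\noindent\emph{From solutions to separators.}
For each node $z$ with a position colour, use the demands to choose a path from
$z$ through nodes $z_\mu$, one for each marker $\mu$, in increasing order.
By (T1) we have $z\to z_\mu$, and $z_\mu\to z_{\mu'}$ for $\mu<\mu'$. For each
$x\in\Sigma$ choose a successor $z\cdot x$ of $z_\$$ of colour $(x,1)$ or
$(x,2)$. This defines a deterministic automaton, and hence $z\cdot\bar x$ for
every word $\bar x$.

We claim that $z_A\to z\cdot\bar x$ whenever $A$ derives $\bar x$. For a
production $A\Rightarrow x$ this follows from (T2). Otherwise the derivation
starts with some $\pi=(A\Rightarrow BB')$, where $B$ derives $\bar y$, $B'$
derives $\bar y'$, and $\bar x=\bar y\bar y'$. Put $z'=z\cdot\bar y$.
By induction, $z_B\to z'$ and $z'_{B'}\to z\cdot\bar x$. The four rules in (T3)
give, in turn,
\[
  z_B\to z'_\pi,\qquad z_A\to z'_\pi,\qquad z'_\pi\to z\cdot\bar x,\qquad
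  z_A\to z\cdot\bar x .
\]
Now let $z$ have colour $\iota$ and let $\bar x\in L_i$. Then
$z\to z_{A_i}\to z\cdot\bar x$. The edge $z\to z\cdot\bar x$ is forbidden, so
by (T4) the colour of $z\cdot\bar x$ lies in $\Sigma\times\{i\}$. Thus the
automaton recognizes a separator, which is regular if the solution is finite.

\smallskip\noindent\emph{From separators to solutions.}
Take a deterministic automaton for a separator, finite if the separator is
regular. Arrange that no transition enters the initial state, and that every
other state is entered by exactly one letter. Colour the initial state $\iota$.
Colour a state entered by $x$ with $(x,1)$ if it is accepting and with $(x,2)$
otherwise. For each state $z$ and marker $\mu$ add a node $z_\mu$ of colour
$\mu$. The edges are:
\begin{itemize}
\item $z\to z_\mu$, and $z_\mu\to z_{\mu'}$ for $\mu<\mu'$;
\item $z_\$\to z\cdot x$, and $z_A\to z\cdot\bar x$ whenever $A$ derives
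  $\bar x$;
\item for $\pi=(A\Rightarrow BB')$: the edges $z_A\to(z\cdot\bar x)_\pi$ and
  $z_B\to(z\cdot\bar x)_\pi$ whenever $B$ derives $\bar x$, and
  $z_\pi\to z\cdot\bar x$ whenever $B'$ derives $\bar x$.
\end{itemize}
No edge is forbidden and all demands are met. The colours of the endpoints of
an edge determine which of the listed forms it has, so (T1)--(T3) can be read
off the list. No path has the colours of a rule in (T4), because the automaton
accepts all of $L_1$ and none of $L_2$.
\end{proof}

\section{Encoding coloured graphs by simulations}\label{sec:enc}

Fix a specification $\spec=(C,\iota,F,D,T)$. We construct a formula
$\phi_\spec\in\ML$ that is violated by some $\Lambda_*$-simulation exactly when
$\spec$ has a solution.

The idea is as follows. Suppose $uSn$ and $uRzRe$. If no successor of $n$ can
simulate $z$, then (S2) forces $zSn$, and $e$ can then be sent to a successor
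$t$ of $n$. By (S1), $t$ also simulates a successor $e'$ of $u$. If the gluing
alternative of (S4) is unavailable at $t$, then $e$ and $e'$ have essentially
the same successors. So a path of length two has been replaced by an edge,
which is what a rule requires. To enforce this everywhere with a formula of
bounded depth we use a node that sees all others, as in the spy-point technique
of hybrid logic~\cite{BS95}.

\subsection{The formula}

Call a formula \emph{convex} if it is equivalent to $\theta\wedge\no\theta'$
for some $\theta,\theta'\in\lan_*$. If a convex formula holds at $x$ and $y$,
and $x\subs_{\Lambda_*}z\subs_{\Lambda_*}y$, then it holds at $z$. We use the
guarded box
\[
  \gd{\gamma}{\eta}\tau\ :=\
  \Band\big((\gamma\wedge\no\eta\wedge\tau)\vee(\eta\wedge\no\gamma)\big).
\]
At $w$ it says that each world in $R[w]\cup\{w\}$ satisfies exactly one of
$\gamma$ and $\eta$, and that those satisfying $\gamma$ satisfy $\tau$.

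\begin{lemma}\label{lem:convex}
Conjunctions of convex formulas are convex. If $\gamma,\eta\in\lan_*$ and
$\tau$ is convex, then so are
\[
  \gamma,\qquad \no\gamma,\qquad \gamma\wedge\Box\no\gamma,\qquad
  \no\gamma\wedge\Box\gamma,\qquad \no\gamma\wedge\Box\no\gamma,\qquad
  \gd{\gamma}{\eta}\tau .
\]
\end{lemma}
\begin{proof}
Conjunctions, $\gamma$ and $\no\gamma$ are clear. The next three formulas are
equivalent to $\gamma\wedge\no\Dand\gamma$, $\no\Sor\gamma$ and
$\no\Dor\gamma$. For $\tau=\theta\wedge\no\theta'$, the last one is equivalent
to $\Band((\gamma\wedge\theta)\vee\eta)\wedge
\no\Dor(\gamma\wedge(\eta\vee\theta'))$.
\end{proof}

Add two colours, $r$ for a root and $s$ for the spy, and put
\begin{align*}
  C^+&=C\cup\{r,s\}, & F^+&=F\cup\{(r,r),(s,s)\},\\
  D^+&=D\cup\{(r,\{s\}),(s,\{\iota\})\}, &
  T^+&=T\cup\{(s,b,c)\mid b,c\in C,\ b\neq c\}.
\end{align*}
We regard the elements of $V=C^+\cup T^+\cup\{j,q\}$ as distinct propositional
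letters, where $j$ and $q$ are new. The \emph{label} $\ell(w)$ is the set of
letters of $V$ true at $w$. For $X\subseteq V$ let
\[
  \out(X)=\bigvee(V\setminus X),\qquad \is(X)=\bigwedge X\wedge\no\out(X).
\]
These say that $\ell(w)\not\subseteq X$ and that $\ell(w)=X$. We omit set
braces in their arguments.

For $c\in C^+$ let $T_c$ be the set of rules in $T^+$ whose middle colour is
$c$. Note that $T_r=T_s=\emptyset$. Define
\[
  \Node_c=\is(c)\wedge\!\bigwedge_{d\in C^+}\!\gd{d}{\out(d)}\top
  \wedge\!\!\bigwedge_{(c,d)\in F^+}\!\!\Box\no d
  \wedge\!\!\bigwedge_{(c,E)\in D^+}\!\!\Dor\bigvee E
  \wedge\!\!\bigwedge_{\rho\in T^+\setminus T_c}\!\!\Band\out(\rho).
\]
Thus $\Node_c$ holds at a world iff its label is $\{c\}$ and:
\begin{enumerate}
\item[(N1)] each successor has a nonempty label, which is $\{d\}$ if it
  contains a colour $d$;
\item[(N2)] the colours of the successors respect the forbidden pairs and meet
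  the demands for $c$;
\item[(N3)] no successor has label $\{\rho\}$ with $\rho\in T^+\setminus T_c$.
\end{enumerate}
For each rule $\rho=(a,b,c)\in T^+$ define
\begin{align*}
  \End_\rho&=\is(c,\rho)\wedge\Box\no c\wedge\Box\,\out(c,\rho),\\
  \Test_\rho&=\is(a,b,\rho)\wedge\Box\no b\wedge\gd{c}{a\vee j}\End_\rho,\\
  \Mid_\rho&=\begin{cases}\Test_\rho&\text{if }a=s,\\
     \gd{a}{s\vee j}\Test_\rho&\text{otherwise,}\end{cases}\\
  \Way_\rho&=\gd{s}{r\vee j}\Mid_\rho .
\end{align*}
Finally, let
\begin{align*}
  \Low&=\Node_r\wedge\gd{s}{\out(s)}
     \Big(\Node_s\wedge\bigwedge_{c\in C}\gd{c}{\out(c)}\Node_c\Big),\\
  \High&=r\wedge q\wedge\bigwedge_{\rho\in T^+}
     \Big(\Dor(r\wedge\rho)\wedge\gd{r\wedge\rho}{\out(r,\rho)}\Way_\rho\Big),\\
  \phi_\spec&=r\vee\Diamond\no(\Low\vee\High).
\end{align*}
Every conjunct $\Box\gamma$ or $\Box\no\gamma$ above stands next to a conjunct
$\is(X)$ that fixes the truth value of $\gamma$. In the only case of the form
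$\Box\gamma$, that value is false. So Lemma~\ref{lem:convex} shows that $\Low$
and $\High$ are convex. The modal depth of $\phi_\spec$ is at most six.

\subsection{From simulations to solutions}

\begin{proposition}\label{prop:sound}
Suppose a modally saturated model has worlds $w\subs_{\Lambda_*}v$ with
$w\Vdash\phi_\spec$ and $v\nVdash\phi_\spec$. Then $\spec$ has a solution. If
the model is image-finite, then $\spec$ has a finite solution.
\end{proposition}
\begin{proof}
Write $\leq$ for $\subs_{\Lambda_*}$. This is a preorder along which labels
grow, and by Theorem~\ref{thm:hm} it satisfies (S1)--(S4).

\medskip\noindent
\emph{Step 1: there are $x\leq y$ with $x\Vdash\Low$ and $y\Vdash\High$.}
The letter $r$ is false at $v$, hence at $w$. So $w$ has a successor $z$ that
satisfies neither $\Low$ nor $\High$. Every successor of $v$ satisfies one of
them, hence satisfies $r$, and so is not below $v$. By (S4) there is
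$x\in R[v]$ with $x\leq z$. Then $z\Vdash r$, so $z\not\leq v$, and (S2) gives
$y\in R[v]$ with $z\leq y$. By convexity, $x$ and $y$ cannot both satisfy
$\Low$, nor both satisfy $\High$. The letter $q$ rules out that $x\Vdash\High$
and $y\Vdash\Low$. This proves Step~1.

\medskip
By (N2), $x$ has a successor $g$ of colour $s$, and $g\Vdash\Node_s$. Let $Z$
be the set of successors of $g$ that have a colour in $C$. Since $x\Vdash\Low$,
each $u\in Z$ satisfies $\Node_c$ for its unique colour $c$. Our solution will
have $Z$ as its set of nodes, so it is finite if the model is image-finite.

\medskip\noindent
\emph{Step 2: if $\rho=(a,b,c)\in T^+$ and $u\in Z\cup\{g\}$ has colour $a$,
then $u\leq n$ for some $n\Vdash\Test_\rho$.}
As $y\Vdash\High$, some $m\in R[y]\cup\{y\}$ has label $\{r,\rho\}$ and
satisfies $\Way_\rho$. Since $y\Vdash q$, we have $m\in R[y]$. By (N1)--(N3),
no successor of $x$ has its label contained in $\{r,\rho\}$. So (S1) gives
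$x\leq m$. By (S2), $g\leq m'$ for some $m'\in R[m]\cup\{m\}$. Then
$m'\Vdash s$, so $m'\Vdash\Mid_\rho$. If $a=s$, then $u=g$ and we take $n=m'$.
Otherwise (S2) gives $n\in R[m']\cup\{m'\}$ with $u\leq n$. Then $n\Vdash a$,
so $n\Vdash\Test_\rho$.

\medskip
For any world $z$, let $\sigma(z)$ be the upward closure of $R[z]$ under
$\leq$.

\medskip\noindent
\emph{Step 3: if $\rho=(a,b,c)\in T^+$, $e\Vdash c$, $e\leq t$ and
$t\Vdash\End_\rho$, then $\sigma(e)=\sigma(t)$.}
Each successor of $t$ satisfies a letter that is false at $t$, so none is below
$t$. Hence (S4) gives $R[e]\subseteq\sigma(t)$. No successor of $t$ satisfies
$c$, so none is above $e$. Hence (S1) gives $R[t]\subseteq\sigma(e)$.

\medskip\noindent
\emph{Step 4: let $\rho=(a,b,c)\in T^+$, let $u\in Z\cup\{g\}$ have colour $a$,
and let $uRzRe$ with $z\Vdash b$ and $e\Vdash c$. Then $e\leq t$ for some
$t\Vdash\End_\rho$, and some $e'\in R[u]$ has $\ell(e')=\{c\}$ and
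$\sigma(e')=\sigma(e)$.}
Take $n\geq u$ from Step~2. No successor of $n$ satisfies $b$, so (S2) gives
$z\leq n$. Applying (S2) to this pair gives $t\in R[n]\cup\{n\}$ with
$e\leq t$. Since $t\Vdash c$, we have $t\neq n$ and $t\Vdash\End_\rho$. Now
apply (S1) to $u\leq n$ and the successor $t$. As $a$ is false at $t$, we have
$u\not\leq t$, so $e'\leq t$ for some $e'\in R[u]$. Then
$\ell(e')\subseteq\{c,\rho\}$. Since $\rho\notin T_a$, conditions (N1) and (N3)
at $u$ leave only $\ell(e')=\{c\}$. By Step~3,
$\sigma(e')=\sigma(t)=\sigma(e)$.

\medskip\noindent
\emph{Step 5: the solution.} For $u,u'\in Z$ put
\[
  u\to u'\quad\text{iff}\quad
  \text{some $z\in R[u]$ has $\ell(z)=\ell(u')$ and $\sigma(z)=\sigma(u')$.}
\]
By (N2), the set $Z$ contains a node of colour $\iota$ and no edge is
forbidden. Let $(b,E)\in D$ and let $u\in Z$ have colour $b$. Then $u$ has a
successor $z$ with label $\{c\}$, where $c\in E$ and so $c\neq b$. Step~4,
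applied to the rule $(s,b,c)$ and the path $gRuRz$, yields $u'\in Z$ of colour
$c$ with $\sigma(u')=\sigma(z)$. Thus $u\to u'$, and the demand is met.

Finally, suppose $u\to u'\to u''$, where the colours form a rule
$(a,b,c)\in T$. Let $z\in R[u]$ and $z'\in R[u']$ witness the two edges. Since
$z'\in\sigma(u')=\sigma(z)$, there is $e\in R[z]$ with $e\leq z'$. In turn
$e\in\sigma(z)=\sigma(u')$, so $e$ lies above a successor of $u'$, and its
label is nonempty by (N1). Hence $\ell(e)=\{c\}$.

Step~4 for the rule $(s,b,c)$ and the path $gRu'Rz'$ gives $t\geq z'\geq e$
with $t\Vdash\End_{(s,b,c)}$. By Step~3,
\[
  \sigma(e)=\sigma(t)=\sigma(z')=\sigma(u'').
\]
Step~4 for the rule $(a,b,c)$ and the path $uRzRe$ now gives $e'\in R[u]$ with
$\ell(e')=\{c\}$ and $\sigma(e')=\sigma(u'')$. So $u\to u''$.
\end{proof}

\subsection{From solutions to simulations}

\begin{proposition}\label{prop:complete}
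If $\spec$ has a solution, then some $\Lambda_*$-simulation on some model links
a world $w\Vdash\phi_\spec$ to a world $v\nVdash\phi_\spec$. If the solution is
finite, then so is the model.
\end{proposition}
\begin{proof}
Extend the solution $(N,\to)$ to $N^+=N\cup\{z_r,z_s\}$, where $z_r$ and $z_s$
have colours $r$ and $s$. Add the edges $z_r\to z_s$ and $z_s\to z$ for all
$z\in N$. The extended graph obeys $F^+$, $D^+$ and $T^+$.

\medskip\noindent\emph{The model.}
Each $z\in N^+$ gets a copy $z^L$ for every $L\subseteq V$. If $z$ has colour
$c$, we identify it with $z^{\{c\}}$ and put
\[
  \mathrm{Succ}(z)=\{z'\mid z\to z'\}\ \cup\
  \{u^{\{\rho\}}\mid u\in N^+,\ \rho\in T_c\}\ \cup\ \{h_\emptyset\}.
\]
The worlds are listed below, where $\rho=(a,b,c)$ ranges over $T^+$. Letters
outside $V$ are false everywhere.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
world & label & successors\\\hline
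$z^L$ & $L$ & $\mathrm{Succ}(z)$\\
$h_X$, for $X\subseteq C^+$ & $X\cup T^+\cup\{j\}$ & all $h_Y$\\
$n_{\rho,u}$, for $u\in N^+$ of colour $a$ & $\{a,b,\rho\}$ &
  $u^{\{a,\rho\}}$,\ \ $h_{C^+\setminus\{b,c\}}$,\\[-3pt]
 & & all $e^{\{c,\rho\}}$ with $u\to e$ and $e$ of colour $c$\\
$m'_\rho$, for $a\neq s$ & $\{s\}$ &
  $m'_\rho$,\ \ all $n_{\rho,u}$,\ \ $h_{C^+\setminus\{a\}}$\\
$m_\rho$ & $\{r,\rho\}$ & $m_\rho$,\ \ $m'_\rho$,\ \ $h_{C^+\setminus\{s\}}$\\
$y_0$ & $\{r,j\}$ & $y_0$,\ \ all $m_\rho$,\ \ $h_{C^+\setminus\{r\}}$\\
$y$ & $\{r,j,q\}$ & the same as for $y_0$\\
$w$ & $\emptyset$ & $z_r$,\ \ $y_0$,\ \ $y$\\
$v$ & $\emptyset$ & $z_r$,\ \ $y$
\end{tabular}
\end{center}
When $a=s$, the symbol $m'_\rho$ stands for $n_{\rho,z_s}$.

\medskip\noindent\emph{The formulas.}
Each $z\in N^+$ of colour $c$ satisfies (N1)--(N3), and hence $\Node_c$.
It follows that $z_r\Vdash\Low$. Let $\rho=(a,b,c)$ and let $e$ have colour
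$c$. No world in $\mathrm{Succ}(e)$ satisfies $c$. Each satisfies another
colour, or $j$, or a rule in $T_c$, and $\rho\notin T_c$. So
$e^{\{c,\rho\}}\Vdash\End_\rho$. The table then gives, in turn,
\[
  n_{\rho,u}\Vdash\Test_\rho,\qquad m'_\rho\Vdash\Mid_\rho,\qquad
  m_\rho\Vdash\Way_\rho,\qquad y\Vdash\High .
\]
In each of the guarded boxes $\gd{\gamma}{\eta}\tau$ involved here, the
successor of the form $h_X$ satisfies $\eta$ thanks to $j$, and fails $\gamma$
by the choice of $X$. The label of $y_0$ excludes both $\Low$ and $\High$.
Therefore $w\Vdash\phi_\spec$ and $v\nVdash\phi_\spec$.

\medskip\noindent\emph{The simulation.}
Let $S$ consist of the identity and the following pairs:
\begin{enumerate}
\item $(z^L,z^{L'})$ for $L\subseteq L'$; $(h_X,h_Y)$ for $X\subseteq Y$; and
  $(y_0,y)$;
\item $(z^L,h_X)$ for $L\subseteq\ell(h_X)$;
\item $(x,n_{\rho,u})$, where $\rho=(a,b,c)$ and $x$ is $u$, or
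  $u^{\{a,\rho\}}$, or a node $z$ of colour $b$ with $u\to z$;
\item $(z_s,m'_\rho)$ for $\rho\in T$; $(z_r,m_\rho)$ for $\rho\in T^+$; and
  $(z_r,y_0)$;
\item $(w,v)$.
\end{enumerate}
Labels grow along $S$. To check (S1)--(S4) we use two facts about any set
$\mathrm{Succ}(z)$, both given by items 1 and 2. First, it contains
$h_\emptyset$, which is related to every $h_X$. This settles (S1) for
successors of the form $h_X$ in Cases 2--4. Second, each of its members is
related to $h_X$, unless it has a colour outside $X$.

\medskip\noindent\emph{Case 1.} The two worlds have the same successors, so all
four conditions hold.

\medskip\noindent\emph{Case 2.} Since $h_X$ is its own successor, (S3) and (S4)
hold. The first fact gives (S1), and the second gives (S2) by way of $h_{C^+}$.

\medskip\noindent\emph{Case 3.} Write $n=n_{\rho,u}$. Condition (S4) holds
because $u^{\{a,\rho\}}\in R[n]$ is related to $n$.

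Suppose first that $x$ is $u$ or $u^{\{a,\rho\}}$. Then $x$ is related to
$u^{\{a,\rho\}}$. This gives (S3), and also (S1) for that successor. For the
successor $e^{\{c,\rho\}}$, condition (S1) is witnessed by
$e\in\mathrm{Succ}(u)$. For (S2), a successor of $x$ of colour $b$ is related
to $n$ itself, a successor $e$ of colour $c$ to $e^{\{c,\rho\}}$, and every
other successor to $h_{C^+\setminus\{b,c\}}$.

Suppose next that $x=z$ has colour $b$ and $u\to z$. As $\rho\in T_b$, the
worlds $u^{\{\rho\}}$ and $e^{\{\rho\}}$ belong to $\mathrm{Succ}(z)$. They
witness (S1) for $u^{\{a,\rho\}}$ and $e^{\{c,\rho\}}$. No successor of $z$ has
colour $b$. If a successor $e$ has colour $c$, then $u\to e$ by the rule
$\rho$, so $e$ is related to $e^{\{c,\rho\}}\in R[n]$. All other successors are
related to $h_{C^+\setminus\{b,c\}}$. This gives (S2) and the second
alternative of (S3).

\medskip\noindent\emph{Case 4.} In each pair the second world is its own
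successor. This gives (S3), (S4), and (S1) for that successor. For
$(z_s,m'_\rho)$, the pairs $(u,n_{\rho,u})$ match the successors of $z_s$ of
colour $a$ with the successors $n_{\rho,u}$ of $m'_\rho$. For $(z_r,m_\rho)$,
the pair $(z_s,m'_\rho)$, which lies in $S$ by item 3 or 4, plays the same
role. For $(z_r,y_0)$, condition (S1) for $m_\rho$ is witnessed by $z_r$
itself. The two facts cover all remaining instances of (S1) and (S2).

\medskip\noindent\emph{Case 5.} We have $R[w]=R[v]\cup\{y_0\}$, with
$z_rSy_0$ and $y_0Sy$. Together with the identity, these pairs give all four
conditions.
\end{proof}

\section{Finite models and undecidability}\label{sec:main}

\begin{lemma}\label{lem:main}
From context-free grammars for $L_1$ and $L_2$ one can compute a formula
$\phi\in\ML$ of modal depth at most six such that:
\begin{enumerate}
\item[(a)] $\phi$ is definable in $\lan_*$ iff $L_1\cap L_2\neq\emptyset$;
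\item[(b)] $\phi$ is preserved by $\Lambda_*$-simulations between finite models
  iff no regular language separates $L_1$ from $L_2$. The same holds for
  image-finite models.
\end{enumerate}
\end{lemma}
\begin{proof}
Prefixing a fixed letter to all words affects neither condition on the
languages, so assume $L_1,L_2\subseteq\Sigma^+$. Take $\spec$ from
Lemma~\ref{lem:grammar} and let $\phi=\phi_\spec$. By
Corollary~\ref{cor:witness} and Proposition~\ref{prop:sound}, if $\phi$ is not
definable then $\spec$ has a solution. The converse follows from
Proposition~\ref{prop:complete} and adequacy. This proves (a).

If a simulation between image-finite models fails to preserve $\phi$, then
adequacy and Proposition~\ref{prop:sound} give a finite solution. Conversely, a
finite solution gives such a simulation between finite models, by
Proposition~\ref{prop:complete}. This proves (b).
\end{proof}

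\begin{theorem}[Failure over finite models]\label{thm:fail}
Some $\phi\in\ML$ is preserved by $\Lambda_*$-simulations between image-finite
models, but is not equivalent over finite models to any $\lan_*$-formula.
Moreover, there is no relation between finite pointed models that preserves
exactly those first-order formulas which are equivalent, over finite models, to
$\lan_*$-formulas.
\end{theorem}
\begin{proof}
The context-free languages $\{0^n1^n\mid n\geq1\}$ and
$\{0^m1^n\mid m,n\geq1,\ m\neq n\}$ are disjoint. No finite automaton separates
them, since it reaches the same state on $0^m$ and $0^n$ for some distinct
$m,n\geq1$. So Lemma~\ref{lem:main} gives a formula $\phi$ that is preserved
between image-finite models and is not definable in $\lan_*$. By the finite
model property of $\ML$, it is not equivalent to an $\lan_*$-formula over
finite models either.

A relation between finite pointed models that preserves all $\lan_*$-formulas
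is contained in $\subs_{\Lambda_*}$. By Theorem~\ref{thm:hm}, it then preserves
$\phi$ as well.
\end{proof}

We need two classical facts about pairs of context-free grammars. Whether their
languages intersect is a $\Sigma^0_1$-complete problem~\cite{HU79}. Whether
some regular language separates them is undecidable~\cite{SW76,Hun82}; see
also~\cite{Kop16}.

\begin{theorem}[Undecidability]\label{thm:undec}
The following hold for formulas $\phi\in\ML$, also when restricted to modal
depth at most six.
\begin{enumerate}
\item[(a)] Definability of $\phi$ in $\lan_*$ is $\Sigma^0_1$-complete.
\item[(b)] No computable function of $\phi$ bounds the least modal depth of an
  $\lan_*$-definition of $\phi$, when one exists.
\item[(c)] The set of $\phi$ that are preserved by $\Lambda_*$-simulations
  between finite models is not recursively enumerable.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Equivalence in $\ML$ is decidable, so one can search for a definition.
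Hardness follows from Lemma~\ref{lem:main}(a).

(b) Letters not occurring in $\phi$ can be replaced by $\bot$ in a definition.
Given finitely many letters and a depth, one can compute a finite list of
$\lan_*$-formulas that is complete up to equivalence. A computable bound would
therefore contradict (a).

(c) The complement of this set is recursively enumerable, since one can search
through all finite models over the letters of $\phi$ and all relations on them.
The set itself is undecidable by Lemma~\ref{lem:main}(b).
\end{proof}

Theorem~\ref{thm:fail} shows that the finite characterization cannot be saved
by changing the simulations. It cannot be saved by effectively changing the
language either.

\begin{theorem}[No effective syntax]\label{thm:syntax}
Let $\mathcal{F}$ be a recursively enumerable set of first-order formulas
$\alpha(x)$, each preserved by $\Lambda_*$-simulations between finite models.
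Then some $\phi\in\ML$ with the same preservation property is not equivalent
over finite models to any member of $\mathcal{F}$.
\end{theorem}
\begin{proof}
We use Rosen's theorem~\cite{Ros97} with the bound of Otto~\cite{Ott04}: a
first-order formula of quantifier rank $k$ that is invariant under bisimulation
over finite models is equivalent over finite models to an $\ML$-formula of
depth less than $2^k$. This applies to each $\alpha\in\mathcal{F}$. Indeed,
bisimilar worlds subsume each other, so in finite models they are linked by
simulations in both directions.

Given $\alpha\in\mathcal{F}$ of rank $k$ and $\phi\in\ML$ of depth $d$, we can
therefore decide whether they agree on finite models. It suffices to evaluate
both on one finite tree from each of the finitely many
$\max(2^k,d)$-bisimulation classes over their letters. If the theorem were
false, searching $\mathcal{F}$ for an equivalent of $\phi$ would enumerate the
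set in Theorem~\ref{thm:undec}(c).
\end{proof}

\section{Classical negation and other remedies}\label{sec:tame}

The language $\lan_*$ lacks classical negation, its modalities inspect a world
together with its successors, and one of them is not monotone. We show that the
construction needs all three features.

\begin{theorem}\label{thm:tame}
Let $\Lambda$ be a similarity type satisfying one of the following:
\begin{enumerate}
\item[(i)] $\no\in\Lambda$;
\item[(ii)] no member of $\Lambda$ has $\id$ or $\no$ as a component;
\item[(iii)] $\Lambda=\{\Band,\Dor,\Dand\}$.
\end{enumerate}
Then a first-order formula $\alpha(x)$ is preserved by $\Lambda$-simulations
between finite models iff it is equivalent over finite models to an
$\lan_\Lambda$-formula. Moreover, it is decidable whether an $\ML$-formula is
definable in $\lan_\Lambda$.
\end{theorem}
\begin{proof}
We show that if $\phi\in\ML$ is not definable in $\lan_\Lambda$, then some
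simulation on a finite model fails to preserve it. This suffices. As in the
proof of Theorem~\ref{thm:syntax}, a formula $\alpha$ preserved between finite
models is equivalent over them to some $\phi\in\ML$, which must then be
definable. The converse is adequacy. Decidability follows by searching in
parallel for a definition and for a finite counterexample.

Take $\mo{M}$ and $w\subs_\Lambda v$ from Corollary~\ref{cor:witness}. Make all
letters not occurring in $\phi$ false. This amounts to substituting $\bot$ for
them, so it retains saturation and $w\subs_\Lambda v$. By
Theorem~\ref{thm:hm}, $\subs_\Lambda$ is a simulation on $\mo{M}$.

\medskip\noindent\emph{Case (i).}
Here $\subs_\Lambda$ is an equivalence relation. We filtrate through sets of
types, as in the mosaic arguments of~\cite{JW21}. Let $t(x)$ be the set of
subformulas of $\phi$ true at $x$, and put
\[
  \mu(x)=\{t(x')\mid x\subs_\Lambda x'\},\qquad f(x)=(t(x),\mu(x)).
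\]
For each value $\mu$ choose one equivalence class with that value. In this
class choose a world $x_{t,\mu}$ of each type $t\in\mu$. Define a finite model
on $f[W]$ by giving $(t,\mu)$ the letters in $t$ and the successors
$f[R[x_{t,\mu}]]$. By induction, a subformula of $\phi$ holds at $(t,\mu)$ iff
it belongs to $t$.

Relate two worlds when their second coordinates agree. Their chosen
representatives are then equivalent, which gives (Sim$_k$). The certificates at
$(t,\mu)$ are the $f$-images of those at $x_{t,\mu}$, and $f$ sends equivalent
worlds to related worlds. This gives (Sim$\md$). The resulting simulation links
$f(w)$ to $f(v)$, and so fails to preserve $\phi$.

\medskip\noindent\emph{Case (ii).}
Let $d$ be the depth of $\phi$. Let $\mo{M}_d$ have the worlds $(x,i)$ for
$x\in W$ and $0\leq i\leq d$, labelled like $x$, with an edge from $(x,i)$ to
$(x',i+1)$ whenever $xRx'$. Then $(x,0)$ and $x$ agree on $\phi$. Relate
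$(x,i)$ to $(x',i)$ when $x\subs_\Lambda x'$. For $i<d$, the certificates at
$(x,i)$ are copies at level $i+1$ of those at $x$, so (Sim$\md$) holds. At
level $d$ all worlds have the same certificates, so (Sim$\md$) holds just as it
does for identical worlds. Hence $(w,0)\subs_\Lambda(v,0)$. The model
$\mo{M}_d$ has finite height and uses finitely many letters, so its quotient by
bisimilarity is finite. Now apply Theorem~\ref{thm:hm} to this quotient.

\medskip\noindent\emph{Case (iii).}
Extend $\mo{M}_d$ by one world, seen from each $(x,d)$ with
$R[x]\neq\emptyset$, in two ways. In $\mo{M}^-$ the new world $e^-$ has no
successors and satisfies no letters. In $\mo{M}^+$ the new world $e^+$ sees
only itself and satisfies all letters of $\phi$. On
$\mo{M}^-\uplus\mo{M}\uplus\mo{M}^+$ take the identity together with all pairs
\[
  ((x,i)^-,x),\qquad (e^-,x),\qquad (x,(x,i)^+),\qquad (x,e^+).
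\]
For pairs of the first and third kinds, every successor on either side is
matched by a successor on the other, so (S1)--(S3) hold. For $(e^-,x)$, the
world $e^-$ witnesses (S1), and (S2) and (S3) are vacuous. For $(x,e^+)$, all
three hold because $e^+$ is its own only successor and every world of $\mo{M}$
is related to it. Hence
$(w,0)^-\subs_\Lambda w\subs_\Lambda v\subs_\Lambda(v,0)^+$. Both $\mo{M}^-$
and $\mo{M}^+$ are finite up to bisimilarity, and we conclude as in Case~(ii).
\end{proof}

\section{Conclusion}\label{sec:conc}

The gluing conditions of~\cite{GMS25} are instances of a single scheme, which
yields both characterization results for all combined modalities. Without
classical negation, the resulting simulations can encode context-free
derivations. For $\lan_*$ this rules out a relative characterization over
finite models, as well as any algorithm for definability. We mention two
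questions that our proofs do not settle.

\paragraph{A classification.}
There are only finitely many similarity types up to equivalence.
Theorems~\ref{thm:fail} and~\ref{thm:tame} leave many of them unclassified. In
particular, $\Lambda_*$ is not a restorative similarity type in the sense
of~\cite{GMS25}, and our negative results make no claim about those. Does
decidability of definability always go together with the relative
characterization over finite models?

\paragraph{Fewer resources.}
Our reduction uses four modalities, and its number of letters grows with the
input. We do not know whether a single combined modality, or a single letter,
is enough for undecidability.

\end{document}
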